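# One Clustering Matches Any Soft Clustering on All Labelings, up to Constant Factors, with Applications to Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive learner sees the test points in advance, so it can cluster the whole sample and label each cluster by a vote. This scheme has explicit error bounds, but it commits to a hard partition. Nearest neighbors, label propagation and randomized clusterings instead spread each point over many overlapping neighborhoods. We show that the commitment costs only constant factors in the number and purity of the clusters.

For every distribution over clusterings with $k$ clusters on average, and more generally for every soft clustering of size $k$, there is one clustering with $O_\varepsilon(k)$ clusters whose within-cluster variance is at most $2+\varepsilon$ times larger, *for all real functions on the sample at once*. The constant 2 is optimal. With $(1+\varepsilon)k$ clusters a factor depending only on $\varepsilon$ is possible, and with $k$ clusters no constant is. Nothing is assumed about the sample or the labels.

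It follows that every rule that copies one of $k$ training labels, chosen with label-independent weights, is matched within a factor $4+\varepsilon$ on every labeling by the majority labels of one clustering with $O_\varepsilon(k)$ clusters. Estimating binary majority labels from $m$ random examples adds a term of order $k/m$. We also determine the best worst-case value of the resulting bound, up to a universal constant, for every hypothesis class and every individual sample.

## 1. Introduction

In transduction the learner receives a finite set of points, sees the labels of a random subset, and must label the rest (Vapnik, 1998). Derbeko, El-Yaniv, and Meir (2004) showed how the unlabeled points can supply a compact prior. One clusters the full sample and restricts attention to labelings that are constant on clusters. With $\tau$ clusters and $m$ labels, the error is then controlled by the impurity of the clusters and by $\tau/m$. Those authors noted how few formal connections exist between unsupervised clustering and classification, and offered this scheme as one.

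Their bound certifies a good clustering once it is found. It does not say when a good clustering exists, or how much is lost by insisting on one. The loss could plausibly be large, since a partition has fixed boundaries and is chosen before the labels. For example, split the grid $\{1,\dots,n\}^d$ into lines parallel to a random axis. Each of the $d$ possible partitions is $d$ times less pure than their average on some labeling. Their common refinement has $n$ times as many clusters.

In this paper we prove that the loss is always bounded. Any distribution over clusterings, and any soft assignment of points to centers, can be replaced by a single clustering of proportional size that is comparably pure for *every* labeling (Theorem 8). For within-cluster variance the optimal factor is exactly 2 (Theorem 11). The constants do not depend on the sample, its dimension, or any hypothesis class.

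Earlier analyses of learning by clustering typically assume that the labels follow a given cluster structure (Rigollet, 2007; Singh, Nowak, & Zhu, 2008). Without assumptions, unlabeled data do not improve the worst-case rates of binary VC classes (Tolstikhin & Lopez-Paz, 2016; Göpfert et al., 2019), which motivates guarantees for each marginal or sample (Dughmi & Pour, 2026). Consensus clustering merges an ensemble into one partition, but optimizes a single measure of agreement (Strehl & Ghosh, 2002; Ailon, Charikar, & Newman, 2008).

The closest results we know are the low-crossing constructions of Chazelle and Welzl (1989) and clustering under several objectives (Makarychev & Vakilian, 2021). They require a VC-type assumption or lose a factor that grows with the number of objectives. Here every labeling is an objective. In this respect our problem resembles that of thin spanning trees (Anari & Oveis Gharan, 2015).

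The proof combines two existing techniques. From spectral sparsification we take the barrier of Batson, Spielman, and Srivastava (2012), in the regularized form of Allen-Zhu, Liao, and Orecchia (2015), and its use in discrepancy walks (Pesenti & Vladu, 2023; Lau, Wang, & Zhou, 2025). From linear programming rounding we take the correlated assignment step of Kleinberg and Tardos (2002) and the three-hop rerouting used in facility location (Chudak & Shmoys, 2003). The new step is Lemma 6. It opens few centers while making the unassigned remainder small both in size and in *every direction*. It can therefore be iterated without a logarithmic loss.

We then apply the theorem to averaging rules, to spectral clustering, and to the learning curve of the best clustering for a hypothesis class.

## 2. Problem Setup and the Basic Clustering Bound

### 2.1 Problem Setup

We work in Setting 1 of Derbeko et al. (2004). The full sample $X$ is a list of $N=m+u$ arbitrary points, identified with $\{1,\dots,N\}$. It has an arbitrary labeling $y:X\to\mathcal Y$. The training set $X_m$ is a uniformly random $m$-subset of $X$, and the test set is $X_u=X\setminus X_m$. We write $R_h(Z)$ for the fraction of $Z$ on which $h$ differs from $y$.

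A *clustering* $P$ is a partition of $X$ into $|P|$ nonempty clusters. Its *error* $\mathrm{err}(P,y)$ is the least value of $R_h(X)$ over all $h$ that are constant on clusters. For $f\in\mathbb R^N$ let $f_A$ be the mean of $f$ on $A$. The *within-cluster variance* is

$$V_P(f)=\sum_{A\in P}\sum_{x\in A}(f(x)-f_A)^2=|Q_Pf|^2,$$

where $I-Q_P$ is the orthogonal projection onto the functions that are constant on clusters. Class proportions $q_c$ satisfy $1-\max_c q_c\le 1-\sum_c q_c^2\le 2(1-\max_c q_c)$. Summing over clusters gives

$$\mathrm{err}(P,y)\le\frac1N\sum_{c\in\mathcal Y}V_P(\mathbf 1_{y=c})\le 2\,\mathrm{err}(P,y).\tag{1}$$

**Definition 1** *An* assignment *is a nonnegative matrix $a=(a_{xj})$ with rows indexed by $X$ and columns by a finite set of* centers. *Its* masses *are $\mu_x=\sum_ja_{xj}$, and its* size *is*

$$\kappa(a)=\sum_j\max_{x:\mu_x>0}\frac{a_{xj}}{\mu_x}.$$

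*A* soft clustering *is an assignment with all masses equal to 1. Its variance is*

$$V_a(f)=\sum_j\min_{c\in\mathbb R}\sum_xa_{xj}(f(x)-c)^2 .$$

We set $\kappa(0)=0$. Every nonzero assignment has size at least 1. The size is the fractional number of centers in the usual linear relaxation of $k$-means.

**Remark 2** *An* ensemble *is a probability distribution over clusterings $P$. Take the possible clusters $A$ as centers, and put $a_{xA}=\Pr\{A\in P\}\mathbf 1_{x\in A}$. This is a soft clustering with $\kappa(a)=\mathbf E|P|$ and $V_a=\mathbf EV_P$.*

For matrices, $\preceq$ is the positive semidefinite order, $\|\cdot\|$ is the operator norm, and $\langle G,M\rangle=\mathrm{Tr}(GM)$.

### 2.2 The Clustering Bound

We use the following fast-rate form of Corollary 27 of Derbeko et al. (2004). Its proof is standard.

**Theorem 3** *Let the labels be binary, let $\varepsilon,\delta\in(0,1]$, and let $P_1,\dots,P_c$ be clusterings determined by the unlabeled full sample. Label the clusters of each $P_i$ by training majority, arbitrarily in case of a tie or no vote. Among the resulting hypotheses $h_i$, let $h$ minimize*

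$$\ln(1+\varepsilon)R_{h_i}(X_m)+\xi_i,\qquad \xi_i=\frac{|P_i|+\ln(2c/\delta)}m .$$

*Then with probability at least $1-\delta$,*

$$R_h(X_u)\le\frac{m+u}{u}\min_i\Big\{(1+\varepsilon)\,\mathrm{err}(P_i,y)+\frac{4\xi_i}{\varepsilon}\Big\}.$$

**Proof** Let $\lambda=\ln(1+\varepsilon)$. By the comparison with independent sampling (Hoeffding, 1963), every fixed $g$ satisfies $\mathbf E\,e^{\pm\lambda mR_g(X_m)}\le\exp\{mR_g(X)(e^{\pm\lambda}-1)\}$. Apply Markov's inequality and a union bound. With probability at least $1-\delta$, for all $i$ and all $g$ constant on the clusters of $P_i$,

$$(1-e^{-\lambda})R_g(X)\le\lambda R_g(X_m)+\xi_i\le(e^\lambda-1)R_g(X)+2\xi_i .$$

The algorithm minimizes the middle expression over all such pairs $(i,g)$. Divide by $1-e^{-\lambda}\ge\varepsilon/2$ and use $uR_h(X_u)\le NR_h(X)$. ∎

## 3. Rounding with a Spectral Guarantee

In this section the points and centers have positions $\varphi_x,c_j\in\mathbb R^D$. Let $\Phi$ be the matrix with rows $\varphi_x$, and let $v_{xj}=\varphi_x-c_j$. The *scatter* of an assignment is

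$$S(a)=\sum_{x,j}a_{xj}v_{xj}v_{xj}^{\top}.$$

**Theorem 4** *Let $a$ be a soft clustering with $\kappa(a)\le D$ and $S(a)\preceq I$. For every $\varepsilon\in(0,1]$ there is a clustering $P$ with*

$$|P|=O\big(D\varepsilon^{-2}\ln(2/\varepsilon)\big),\qquad \Phi^\top Q_P\Phi\preceq(1+\varepsilon)I .$$

*It can be computed deterministically in polynomially many steps.*

Here and below, real arithmetic, a symmetric eigendecomposition and the one-dimensional minimization in (2) each count as one step.

We first reduce the number of centers and then give each point a single center. Lemmas 5–7 assume $0<\varepsilon\le1/40$.

### 3.1 A Smooth Version of the Largest Eigenvalue

Let $\gamma=\varepsilon^2/D$. For a symmetric $D\times D$ matrix $M$ define

$$\Psi(M)=\min_{t>\lambda_{\max}(M)}\big\{t+\gamma\,\mathrm{Tr}(tI-M)^{-1}\big\}.\tag{2}$$

At the minimizing $t$, put $B=(tI-M)^{-1}$ and $G=\gamma B^2$.

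**Lemma 5** *The function $\Psi$ is convex and monotone with respect to $\preceq$, and $\lambda_{\max}(M)\le\Psi(M)\le\lambda_{\max}(M)+2\varepsilon$. Moreover,*

$$\mathrm{Tr}\,G=1,\qquad\|B\|_F=\sqrt D/\varepsilon,\qquad\mathrm{Tr}\,B\le D/\varepsilon .$$

*If $Y,Z\succeq0$ and $\langle B,Y+Z\rangle\le\theta\le1/2$, then*

$$\Psi(M+Y-Z)\le\Psi(M)+\langle G,Y-Z\rangle+4\theta\langle G,Y+Z\rangle.\tag{3}$$

**Proof** The expression in (2) is jointly convex in $(t,M)$ and monotone in $M$. Taking $t=\lambda_{\max}(M)+\varepsilon$ gives the upper bound. Its derivative in $t$ vanishes when $\gamma\,\mathrm{Tr}B^2=1$. This and the Cauchy–Schwarz inequality give the claims about $G$ and $B$.

Put $\tilde Y=B^{1/2}YB^{1/2}$, $\tilde Z=B^{1/2}ZB^{1/2}$ and $E=\tilde Y-\tilde Z$. Then $\|E\|\le1/2$, so $(I-E)^{-1}\preceq I+E+2E^2$. Also

$$E^2\preceq2\tilde Y^2+2\tilde Z^2\preceq2\theta(\tilde Y+\tilde Z).$$

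Now evaluate (2) for $M+Y-Z$ at the old $t$, using $(tI-M-Y+Z)^{-1}=B^{1/2}(I-E)^{-1}B^{1/2}$. ∎

### 3.2 Reducing the Number of Centers

**Lemma 6** *Let $1\le\kappa\le D$. Let $a$ be an assignment with $S(a)\preceq I$, $\mathrm{Tr}\,S(a)\le\kappa$ and $\kappa(a)\le\kappa$. There are assignments $b^*$ and $a'$ such that $b^*+a'$ has the same masses as $a$, and*

*(i) $b^*$ uses $O(\sqrt{\kappa D}\,\varepsilon^{-2}\ln(1/\varepsilon))$ centers and $S(b^*)\preceq(1+33\varepsilon)I$;*

*(ii) $S(a')\preceq\varepsilon I$, $\ \mathrm{Tr}\,S(a')\le\varepsilon\kappa/4$ and $\kappa(a')\le\kappa/4$.*

**Proof** Discard zero rows and columns. Define

$$o_j=\max_x\frac{a_{xj}}{\mu_x},\qquad\beta_{xj}=\frac{a_{xj}}{\mu_xo_j}\in[0,1],\qquad\ell_j=\sum_xa_{xj},\qquad S_x=\sum_ja_{xj}v_{xj}v_{xj}^\top .$$

Thus $\sum_jo_j\le\kappa$, and $\sum_jo_j\beta_{xj}=1$ for every $x$.

*The process.* We maintain a residual fraction $r_x\in[0,1]$ for each point, and an assignment $b$ with masses $(1-r_x)\mu_x$. Initially $r=1$ and $b=0$. Put

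$$R=\sum_xr_xS_x,\qquad\bar r_j=\frac1{\ell_j}\sum_xr_xa_{xj},\qquad\Gamma=\mathrm{Tr}R+\sum_jo_j\bar r_j .$$

Let $\Lambda=400\sqrt{\kappa D}/\varepsilon^2$. After $i$ steps we give the residual scatter the weight

$$\lambda=1+\varepsilon\Big(1+\frac1{2\Lambda}\Big)^i,\qquad\text{and set}\qquad M=S(b)+\lambda R .$$

We will open at most three centers per step while preserving

$$\Psi(M)\le1+3\varepsilon,\qquad\Gamma\le2\kappa(1-1/\Lambda)^i.\tag{4}$$

Both hold initially. They imply $\lambda R\preceq2I$ and $\mathrm{Tr}(\lambda R)\le\lambda\Gamma\le4\kappa$. Hence

$$\langle B,\lambda R\rangle\le\|B\|_F\|\lambda R\|_F\le3\sqrt{\kappa D}/\varepsilon.\tag{5}$$

*One step.* To *open $j$ with intensity* $z\in(0,1]$, move the fraction $z\beta_{xj}$ of the residual mass of every $x$ to $j$. That is, add $z\beta_{xj}r_x\mu_x$ to $b_{xj}$ and multiply $r_x$ by $1-z\beta_{xj}$. Then $S(b)$ gains $zY_j$ and $R$ loses $zZ_j$, where

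$$Y_j=\sum_x\beta_{xj}r_x\mu_xv_{xj}v_{xj}^\top,\qquad Z_j=\sum_x\beta_{xj}r_xS_x,\qquad\sum_jo_jY_j=\sum_jo_jZ_j=R .$$

Let $z_j$ be the largest number in $(0,1]$ with $z_j\langle B,Y_j+\lambda Z_j\rangle\le\varepsilon/64$. By (5),

$$\sum_j\frac{o_j}{z_j}\le\kappa+\frac{64}{\varepsilon}(1+\lambda)\langle B,R\rangle\le\kappa+\frac{384\sqrt{\kappa D}}{\varepsilon^2}\le\Lambda .$$

So we may consider the random step that opens $j$ with intensity $z_j$ with probability $o_j/(\Lambda z_j)$, and otherwise opens nothing. In expectation it multiplies every $r_x$, and hence $\Gamma$, by $1-1/\Lambda$.

The weight $\lambda$ grows by $(\lambda-1)/(2\Lambda)$, and $R$ does not increase. The new matrix therefore satisfies $M'\preceq M+Y-Z$, where

$$Y=z_jY_j+\frac{\lambda-1}{2\Lambda}R,\qquad Z=\lambda z_jZ_j .$$

The terms containing $j$ are absent if nothing is opened. The choice of $z_j$ and (5) give $\langle B,Y+Z\rangle\le\varepsilon/32$. Furthermore,

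$$\mathbf E(Y-Z)=-\frac{\lambda-1}{2\Lambda}R,\qquad\mathbf E(Y+Z)\preceq\frac{2\lambda}{\Lambda}R .$$

By (3) and $\lambda\ge1+\varepsilon$,

$$\mathbf E\Psi(M')-\Psi(M)\le\frac{\langle G,R\rangle}{\Lambda}\Big(\frac{\varepsilon\lambda}4-\frac{\lambda-1}2\Big)\le0 .$$

By Carathéodory's theorem in the plane, the expectation of the new pair $(\Psi,\Gamma)$ is a convex combination of its values at three or fewer outcomes. Take the same combination of the corresponding states $(b,r)$. Since $M'$ and $\Gamma$ are linear in the state and $\Psi$ is convex, (4) is preserved.

Stop after $\lceil9\Lambda\ln(1/\varepsilon)\rceil$ steps. Since $\ln(1+1/(2\Lambda))\ge1/(3\Lambda)$, we then have $\lambda\ge\varepsilon^{-2}$. So (4) yields

$$S(b)\preceq(1+3\varepsilon)I,\qquad R\preceq2\varepsilon^2I,\qquad\Gamma\le2\kappa\varepsilon^9.\tag{6}$$

*The remainder.* Call $j$ *done* if $\bar r_j\le\varepsilon$, and *active* otherwise. By (6), the active centers satisfy $\sum o_j\le2\kappa\varepsilon^8$.

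Each row of $a$ has at least half its mass on one of these two kinds of centers. Distribute the residual mass $r_x\mu_x$ over that kind, in proportion to $a_{xj}$. This defines an assignment $d$ on the done centers and an assignment $a'$ on the active ones, with $d_{xj}+a'_{xj}\le2r_xa_{xj}$. Thus

$$S(d)+S(a')\preceq2R\preceq\varepsilon I,\qquad\mathrm{Tr}\,S(a')\le4\kappa\varepsilon^9 .$$

Each entry $a'_{xj}$ is at most $2o_j$ times the mass of its row, so $\kappa(a')\le4\kappa\varepsilon^8$. This proves (ii).

*Rerouting.* It remains to move $d$ onto the centers used by $b$. Send the mass $d_{xj}$ from $j$ to points $x'$, in proportion to $(1-r_{x'})a_{x'j}$. From $x'$ send it to centers $j'$, in proportion to $b_{x'j'}$.

A done center receives mass at most $2\varepsilon\ell_j$, while $\sum_{x'}(1-r_{x'})a_{x'j}\ge(1-\varepsilon)\ell_j$. The total flow from $j$ to $x'$ is therefore at most $3\varepsilon(1-r_{x'})a_{x'j}$. Summing over $j$, the total flow from $x'$ to $j'$ is at most $3\varepsilon b_{x'j'}$.

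Along each route, $v_{xj'}=v_{xj}-v_{x'j}+v_{x'j'}$. The outer product of a sum of three vectors is at most three times the sum of their outer products. So the rerouted assignment has scatter at most

$$3\big(S(d)+3\varepsilon S(a)+3\varepsilon S(b)\big)\preceq30\varepsilon I .$$

Adding it to $b$ gives $b^*$ and proves (i). ∎

### 3.3 Giving Each Point One Center

**Lemma 7** *Let $b$ be a soft clustering with $S(b)\preceq I$. There is a soft clustering $b'$ on the same centers with $S(b')\preceq(1+3\varepsilon)I$, in which all but $O(D/\varepsilon^2)$ rows have a single positive entry.*

**Proof** Let $n$ be the number of positive entries minus $N$. While $n>n_0=\lceil4096D/\varepsilon^2\rceil$, we remove an entry as follows. Write $M=S(b)$ and assume inductively that $M\preceq2I$.

There are at least $n/2$ disjoint pairs of positive entries, each pair lying within a row. Let $M_e$ be the contribution of pair $e$ to $M$. By Lemma 5, $\sum_e\langle B,M_e\rangle\le2D/\varepsilon$ and $\sum_e\langle G,M_e\rangle\le2$. Hence at least $n/4\ge2$ pairs satisfy both

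$$\langle B,M_e\rangle\le\frac{16D}{\varepsilon n},\qquad\langle G,M_e\rangle\le\frac{16}n .$$

Take two such pairs, $e$ and $e'$. The perturbations of their four entries that preserve the sum of each pair form a plane. So some nonzero perturbation changes $M$ by a matrix orthogonal to $G$. Choose its scale and sign so that all four relative changes lie in $[-1,1]$ and one equals $-1$.

One entry vanishes and the others remain nonnegative. The change in $M$ has the form $Y-Z$, with $Y,Z\succeq0$ and $Y+Z\preceq M_e+M_{e'}$. By (3), $\Psi$ increases by at most $4096D/(\varepsilon n^2)$.

Since $n$ decreases at every step, the total increase is at most $4096D/(\varepsilon n_0)\le\varepsilon$. Thus $\Psi(M)\le1+3\varepsilon$ throughout, which also closes the induction. At the end, at most $n_0$ rows have several positive entries. ∎

**Proof of Theorem 4:** First let $\varepsilon\le1/40$. Since $\mathrm{Tr}\,S(a)\le D$, Lemma 6 applies with $\kappa=D$. After all positions are multiplied by $\varepsilon^{-1/2}$, it applies to $a'$ with $\kappa/4$. Repeat until $\kappa<1$, at which point the remainder is zero.

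The assignments $b^*$ add up to a soft clustering. The bounds on their numbers of centers form a geometric series with sum $O(D\varepsilon^{-2}\ln(1/\varepsilon))$. In the original scale, the total scatter is at most

$$(1+33\varepsilon)(1+\varepsilon+\varepsilon^2+\cdots)I\preceq(1+35\varepsilon)I .$$

Rescale and apply Lemma 7. Make each point that still has several centers a singleton, and group the other points by center. The scatter of a cluster about its mean is at most its scatter about any other position. Hence

$$\Phi^\top Q_P\Phi\preceq(1+35\varepsilon)(1+3\varepsilon)I\preceq(1+41\varepsilon)I .$$

Replacing $\varepsilon$ by $\varepsilon/41$ completes the proof. ∎

## 4. One Clustering for All Labelings

### 4.1 The Main Theorem

Theorem 4 uses a number of clusters proportional to the dimension, and the space of all functions on $X$ has dimension $N$. However, a soft clustering of size $k$ preserves a noticeable part of the variance in only $O(k)$ directions. It suffices to protect those.

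**Theorem 8** *Let $a$ be a soft clustering of size $k$, and let $\varepsilon\in(0,1]$.*

*(a) There is a clustering $P$ with $O(k\varepsilon^{-3}\ln(2/\varepsilon))$ clusters such that*

$$V_P(f)\le(2+\varepsilon)V_a(f)\quad\text{for all }f\in\mathbb R^N .$$

*It can be computed from the matrix $a$ deterministically in polynomially many steps.*

*(b) There is a clustering $P$ with at most $(1+\varepsilon)k$ clusters such that $V_P(f)\le C_\varepsilon V_a(f)$ for all $f$, where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof** We prove (a) here and (b) in Appendix A. Discard zero columns, let $\ell_j=\sum_xa_{xj}$, and define

$$W_{xx'}=\sum_j\frac{a_{xj}a_{x'j}}{\ell_j},\qquad L=I-W.\tag{7}$$

The matrix $W$ is positive semidefinite and doubly stochastic, and $V_a(f)=f^\top Lf$. Moreover,

$$\mathrm{Tr}\,W=\sum_j\sum_xa_{xj}^2/\ell_j\le k .$$

Both $\kappa(a)$ and $V_a$ are additive over the connected components of the graph of $W$. We may thus cluster each component separately, and assume that $\ker L$ consists of the constants.

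Let $\varepsilon\le1/2$, and let $e_i$ be orthonormal eigenvectors of $W$ with eigenvalues $\omega_i$. Give $\Phi$ one column

$$\sqrt{\omega_i/(1-\omega_i)}\;e_i\qquad\text{for each }i\text{ with }\varepsilon\le\omega_i<1 .$$

There are at most $k/\varepsilon$ such columns. Pad with zero columns to $D=\lceil k/\varepsilon\rceil$.

Place center $j$ at $c_j=\sum_xa_{xj}\varphi_x/\ell_j$. Then $S(a)=\Phi^\top L\Phi$ is diagonal with entries $\omega_i$ or $0$, so $S(a)\preceq I$. Theorem 4 gives a clustering of the stated size whose projection $Q=Q_P$ satisfies $\|Q\Phi\|^2\le1+\varepsilon$.

Let $L^+$ be the pseudoinverse of $L$. Comparing eigenvalues and using $1/(1-\omega)=1+\omega/(1-\omega)$, we get

$$L^+\preceq(1-\varepsilon)^{-1}I+\Phi\Phi^\top .$$

Therefore $\|QL^+Q\|\le(1-\varepsilon)^{-1}+1+\varepsilon\le2+3\varepsilon$. Since $Q$ annihilates constants, $Qf=Q(L^+)^{1/2}L^{1/2}f$. It follows that $|Qf|^2\le(2+3\varepsilon)f^\top Lf$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

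Remark 2 and (1) give the consequence for classification.

**Corollary 9** *For every ensemble with $\mathbf E|P|=k$ and every $\varepsilon\in(0,1]$, there is a clustering $P^*$ with $O_\varepsilon(k)$ clusters such that*

$$\mathrm{err}(P^*,y)\le(4+\varepsilon)\,\mathbf E\,\mathrm{err}(P,y)$$

*for every labeling $y$, with any number of classes.*

**Remark 10** *The average over the ensemble cannot be replaced by its best member. Consider the clusterings of an $n\times n$ grid into rows and into columns. A clustering that has zero error whenever one of these does must have $n^2$ clusters.*

### 4.2 Optimality

**Theorem 11** *(a) For every integer $K\ge2$ and every $C<2$, there is an ensemble of clusterings with at most $k$ clusters each, for some $k$, with the following property. Every clustering $P$ with $|P|\le Kk$ has $V_P(f)>C\,V_a(f)$ for some real function $f$.*

*(b) For every integer $k\ge1$ there is an ensemble of size $k$ such that every $P$ with $|P|\le k$ has $V_P(f)\ge kV_a(f)>0$ for some $f$.*

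**Proof** (a) Fix a small $\eta>0$. Let $X=\{\pm1\}^n$, with coordinate functions $\chi_i$, and put

$$v(k)=\min_{|P|\le k}\frac1{nN}\sum_iV_P(\chi_i).$$

Clustering by the first $\lceil(1-\eta)n\rceil$ coordinates shows that $v(k_0)\le\eta$ for $k_0=2^{\lceil(1-\eta)n\rceil}$. Distinct points have squared distance at least 4, so a cluster $A$ contributes at least $2(|A|-1)$ to $\sum_iV_P(\chi_i)$. Thus $v(k)\ge1/n$ for $k\le N/2$.

The number of terms of $k_0,Kk_0,K^2k_0,\dots$ below $N/2$ grows linearly with $n$. For large $n$, some term $k$ therefore satisfies

$$0<v(k)\le\eta,\qquad v(Kk)\ge(1-\eta)v(k).$$

Take a clustering that attains $v(k)$, and apply a uniformly random symmetry of the cube. The matrix $L$ of this ensemble commutes with sign changes and coordinate permutations. Hence $L\chi_i=v(k)\chi_i$ for all $i$.

Let $|P|\le Kk$. For some $i$, the vector $s=Q_P\chi_i$ has $|s|^2\ge(1-\eta)v(k)N$. Put $f=\chi_i+s$. Then $V_P(f)=4|s|^2$, whereas

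$$V_a(f)=v(k)(N+2|s|^2)+s^\top Ls\le\Big(\frac1{1-\eta}+2\eta+1\Big)|s|^2 .$$

The ratio exceeds $C$ when $\eta$ is small.

(b) Let $N=k+1$, merge a uniformly random pair, and leave the other points as singletons. Then $V_a(f)=|f|^2/k$ whenever $f$ has mean zero. Any $P$ with $|P|\le k$ puts two points $x,x'$ together. Take $f=\mathbf 1_x-\mathbf 1_{x'}$. ∎

## 5. Bounds for Specific Algorithms

### 5.1 Nearest Neighbors and Label Propagation

The following definition is a transductive form of local averaging (Stone, 1977).

**Definition 12** *An* averaging rule *with $k<N$ labels specifies, for each training set $X_k$ and each $x\notin X_k$, a distribution $w(\cdot\mid x,X_k)$ on $X_k$. This distribution may depend on the unlabeled full sample in any way, but not on the labels. The rule predicts $y(s)$ for $s\sim w(\cdot\mid x,X_k)$. Its expected test error is denoted by $e(y)$. It has* spread *$r\ge1$ if all its weights are at most $1/r$.*

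Examples are the $r$-nearest-neighbor rule in any metric learned without labels, and smoothing with a nonnegative kernel. Another is harmonic label propagation on any connected graph (Zhu, Ghahramani, & Lafferty, 2003), where $w$ is the hitting distribution of the random walk.

For one nearest neighbor, $e(y)$ is the ordinary error. In general it is the Gibbs error, which for labels in $\{0,1\}$ equals the mean absolute error of the weighted average. It can exceed the error of the thresholded average.

**Theorem 13** *For every averaging rule with $k$ labels and spread $r$, and every $\varepsilon\in(0,1]$, there is a clustering $P$ with $O_\varepsilon(k/r)$ clusters such that*

$$\mathrm{err}(P,y)\le(4+\varepsilon)e(y)\quad\text{for every labeling }y.$$

**Proof** Use the sample points as centers. Put

$$a_{xs}=\mathbf E\big[w(s\mid x,X_k)\ \big|\ x\notin X_k\big],$$

where the weight is zero if $s\notin X_k$. This is a soft clustering. Its entries are at most $k/(r(N-1))$, so its size is at most $2k/r$.

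All points are equally likely to be tested, so $Ne(y)=\sum_{x,s}a_{xs}\mathbf 1_{y(x)\ne y(s)}$. In the definition of $V_a(f)$, use the value $f(s)$ at center $s$. This gives $\sum_cV_a(\mathbf 1_{y=c})\le2Ne(y)$. Apply Theorem 8(a) with $\varepsilon/2$, and then (1). ∎

Combining this with Theorem 3, and adjusting $\varepsilon$, gives an error bound.

**Corollary 14** *Let the labels be binary and let $\varepsilon,\delta\in(0,1]$. Consider $c$ averaging rules, where rule $i$ has $k_i$ labels, spread $r_i$ and error $e_i$. There are $c$ clusterings, determined by the unlabeled full sample, with the following property. For every labeling $y$, with probability at least $1-\delta$, the scheme of Theorem 3 (run with $\varepsilon/10$) satisfies*

$$R_h(X_u)\le\frac{m+u}u\min_i\Big\{(4+\varepsilon)e_i(y)+C_\varepsilon\frac{k_i/r_i+\ln(2c/\delta)}m\Big\}.$$

**Remark 15** *Take $u\ge m$ and a fixed confidence. Against the $r$-nearest-neighbor rule with the same $m$ labels, the additive term is $O(1/r)$. Against one nearest neighbor with $k$ labels and error $e$, the corollary gives error $O(e)$ from $O(k/e)$ random labels.*

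*If the learner may choose which labels to see, $O(k)$ suffice. It copies the label of one random member of each cluster. The expected full-sample error is then the middle term of (1), which the proof of Theorem 13 bounds by $(4+\varepsilon)e(y)$.*

### 5.2 Spectral Clustering with a Worst-Case Guarantee

Suppose that a feature matrix $\Phi$, with any number of columns, describes which functions are smooth. The natural objective is

$$\sigma(P)=\max_{|z|\le1}V_P(\Phi z)=\|Q_P\Phi\|^2 .$$

This is the $k$-means objective with the operator norm in place of the Frobenius norm. Kumar and Kannan (2010) use it to measure the spread of clusters.

For a connected graph with Laplacian $\mathcal L$, take $\Phi=(\mathcal L^+)^{1/2}$. Then $V_P(f)\le\sigma(P)f^\top\mathcal Lf$. By (1), every binary labeling has $\mathrm{err}(P,y)\le2\sigma(P)\,\mathrm{cut}(y)/N$.

**Theorem 16** *Let $\sigma_k=\min_{|P|\le k}\sigma(P)$ and $\varepsilon\in(0,1]$. One semidefinite program and polynomially many further steps yield a clustering with $O(k\varepsilon^{-2}\ln(2/\varepsilon))$ clusters and $\sigma(P)\le(3+\varepsilon)\sigma_k$.*

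**Proof** Write $\Phi\Phi^\top=\Phi_1\Phi_1^\top+\Phi_2\Phi_2^\top$, where $\Phi_1$ has $k$ columns and carries the $k$ largest singular values. If $|P|\le k$, then $(I-Q_P)\Phi$ has rank at most $k$. The Eckart–Young theorem therefore gives $\|\Phi_2\|^2\le\sigma_k$.

Use the rows of $\Phi_1$ as both points and centers. Minimize $\|S(a)\|$ over soft clusterings of size at most $k$, which is a semidefinite program. For an optimal $P$, the matrix $a=I-Q_P$ is feasible and has $S(a)=2\Phi_1^\top Q_P\Phi_1$. So the minimum is at most $2\sigma_k$.

If the minimum is zero, $\Phi_1$ has at most $k$ distinct rows and we group equal rows. Otherwise we rescale and apply Theorem 4 with $\varepsilon/2$. In both cases the resulting clustering has $\|Q_P\Phi_1\|^2\le(2+\varepsilon)\sigma_k$. Finally, $\sigma(P)\le\|Q_P\Phi_1\|^2+\|\Phi_2\|^2$. ∎

### 5.3 The Learning Curve of the Best Clustering

Let the target belong to a class $\mathcal H$ of binary functions. Apart from constants, the confidence term and the factor $(m+u)/u$, the best guarantee that Theorem 3 offers for one clustering is

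$$U_X(m)=\min_P\max_{y\in\mathcal H}\Big\{\mathrm{err}(P,y)+\frac{|P|}m\Big\}.$$

We compare it with its average-case counterpart

$$F_X(m)=\max_{\mathbf p}\min_P\Big\{\mathbf E_{y\sim\mathbf p}\,\mathrm{err}(P,y)+\frac{|P|}m\Big\},$$

where $\mathbf p$ ranges over priors on the restrictions of $\mathcal H$ to $X$. The inner minimum is an ordinary facility location problem. A point $x$ is represented by the vector $(y(x))_{y\in\mathcal H}$, distance is Hamming distance weighted by $\mathbf p$, and any binary vector may serve as a center at cost $1/m$.

Let $\pi^*(t)$ be the largest number of distinct vectors $(h_1(x),\dots,h_t(x))$ that $t$ members of $\mathcal H$ induce on the input space. The *dual VC density* is $d^*=\limsup_t\ln\pi^*(t)/\ln t$.

**Theorem 17** *There is a universal constant $C$ such that, for every $\mathcal H$, $X$ and $m$,*

$$F_X(m)\le U_X(m)\le C\,F_X(m).$$

*If $1\le d^*<\infty$, then, with the supremum taken over all full samples (repeated points allowed),*

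$$\limsup_{m\to\infty}\frac{\ln\sup_XU_X(m)}{\ln m}=-\frac1{d^*+1}.$$

**Proof** The first inequality is immediate. By the minimax theorem, some ensemble satisfies $\mathbf E\,\mathrm{err}(P,y)+\mathbf E|P|/m\le F_X(m)$ for all $y\in\mathcal H$. Corollary 9 with $\varepsilon=1$ gives the second inequality.

For the exponent we use the packing lemma (Haussler, 1995; Matoušek, 1999, Sec. 5.3). It concerns families of binary vectors with $O(t^d)$ restrictions to any $t$ coordinates, where $d>1$. Under any probability weights on the coordinates, a $\rho$-separated subfamily has $O(\rho^{-d})$ members.

Let $d>d^*$, fix $\mathbf p$, and cluster $X$ around a maximal $\rho$-separated subset. This shows $F_X(m)\le\rho+O(\rho^{-d})/m$. Optimizing $\rho$ gives $O(m^{-1/(d+1)})$.

Now let $0<d<d^*$. For infinitely many $t$, some $t$ hypotheses distinguish $n\ge t^d$ points. Let $X$ repeat these points equally often, and let $\mathbf p$ be uniform on the $t$ hypotheses. If $|P|\le n/2$, at least half the points differ from the majority vector of their cluster, so the average error is at least $1/(2t)$. Otherwise $|P|/m>n/(2m)$. At $m=nt$ we obtain $F_X(m)\ge1/(2t)\ge m^{-1/(d+1)}/2$. ∎

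The role of $d^*$ parallels its role in the crossing bounds of Chazelle and Welzl (1989). The new part is the equivalence on each individual sample, with a constant independent of $\mathcal H$.

For halfspaces in $\mathbb R^d$ we have $d^*=d$. The worst-case guarantee for one clustering thus has exponent $1/(d+1)$, whatever metric or graph is used to construct it.

## 6. Concluding Remarks

Randomization and soft membership do not make clustering more expressive, beyond constant factors in size and impurity. In particular, whatever an averaging rule achieves in Gibbs error is already present in one partition of the unlabeled sample, where the bound of Derbeko et al. (2004) can certify it. The proof does not cover algorithms whose weights depend on the labels.

Several questions remain open.

1. Corollary 14 pays a term of order $k/(rm)$, partly because small clusters may receive no labels. When $u$ is large, can the clusters in Theorem 13 be made of comparable sizes?

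2. The factor 2 is optimal for real functions. What is the optimal factor for classification error, where we obtain $4+\varepsilon$?

3. Suppose soft clusterings of sizes $1,2,4,\dots$ have variances that decrease for every function. Can they be matched simultaneously by nested clusterings?

4. What is the best tradeoff between the two parts of Theorem 8, and can part (b) be made efficient?

## Appendix A. Proof of Theorem 8(b)

We use Theorem 1.4 of Marcus, Spielman, and Srivastava (2015). Let $v_i$ be independent, finitely supported random vectors with $\sum_i\mathbf Ev_iv_i^\top=I$ and $\mathbf E|v_i|^2\le\alpha$. Then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\alpha)^2$ with positive probability. The same holds when $\sum_i\mathbf Ev_iv_i^\top\preceq I$, by adding short deterministic vectors.

**Proof** Suppose that $P$ has $n>(1+\varepsilon)k$ clusters and $V_P\le KV_a$, with $K\ge1$. Put $\rho=(n-k)/n\ge\varepsilon/2$. We show how to remove at least $\rho n/16$ clusters while multiplying $K$ by at most $1+800/\rho^2$.

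With $W$ as in (7), let $w_{AB}=\mathbf 1_A^\top W\mathbf 1_B$ for $A,B\in P$. We have $\sum_Bw_{AB}=|A|$ and $\sum_Aw_{AA}/|A|\le\mathrm{Tr}\,W\le k$. Hence, summing over ordered pairs,

$$\sum_{A\ne B}w_{AB}/|A|\ge\rho n .$$

Divide the clusters into *movers* and *stayers*. For a mover $A$ let

$$g_A=\sum_{B\text{ stayer}}w_{AB}/|A|\le1 .$$

A uniformly random division has $\sum_Ag_A\ge\rho n/4$ in expectation, so fix a division with this property. Then at least $\rho n/8$ movers have $g_A\ge\rho/8$.

Let each of these movers independently choose a stayer $B$ with probability $w_{AB}/(g_A|A|)$. Define the random vector $v_A$ by $v_A^\top f=\sqrt{|A|}\,(f_A-f_B)$, and let $T=\sum_A\mathbf Ev_Av_A^\top$. Since $L\preceq I$,

$$f^\top Tf\le\frac8\rho\sum_{\{A,B\}}w_{AB}(f_A-f_B)^2=\frac8\rho V_a(f-Q_Pf)\le\frac{16}\rho\big(V_a(f)+V_P(f)\big)\le\frac{32K}\rho V_a(f).$$

The rank of $T$ is at most $n$. Put $\tilde v_A=(T^+)^{1/2}v_A$, so that $\sum_A\mathbf E|\tilde v_A|^2\le n$. At least $\rho n/16$ of our movers therefore have $\mathbf E|\tilde v_A|^2\le16/\rho$. Keep only those. By the cited theorem, some choice of stayers satisfies

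$$\sum_Av_Av_A^\top\preceq(1+4/\sqrt\rho)^2\,T\preceq\frac{25}\rho T .$$

Merge each kept mover into its chosen stayer, and call the result $P'$. Measuring each merged cluster about the old mean of its stayer gives

$$V_{P'}(f)\le V_P(f)+\sum_A(v_A^\top f)^2\le\big(1+800/\rho^2\big)K\,V_a(f).$$

Each such round multiplies $n-k$ by at most $15/16$. Start from the clustering of Theorem 8(a) with $K=3$ and $n=O(k)$. After $O(\ln(2/\varepsilon))$ rounds we have $n\le(1+\varepsilon)k$, and $K$ is bounded in terms of $\varepsilon$ alone. ∎
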